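\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\VO}{\mathrm{VO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Delay Separation in Constrained OCO: The Minimax Regret--Violation Region under Heterogeneous Feedback Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization (OCO) with time-varying constraints when the loss and each constraint are reported with their own delays. Earlier algorithms for delayed constrained OCO work with a single delay, so the slowest report determines every guarantee. We prove that this coupling is unnecessary. We give a deterministic algorithm, Delay-Separating Constrained OCO (DSC-OCO), whose dynamic regret bound involves only the delays of the losses, and whose hard violation bound for each constraint involves only the delays of that constraint. The delays may be arbitrary and unknown, and no Slater condition is needed. On the Euclidean ball, for every dimension, path-length budget, and collection of delay sequences, each bound is within a polylogarithmic factor of a lower bound that holds even when all other objectives are dropped. The achievable regret--violation region is therefore an orthant, up to such factors. With a constant loss delay $\tau_0$, the normalized static regret is at most $\sqrt{\tau_0T}+\epsilon$ for any prescribed $\epsilon>0$, however late the constraints are reported. In high dimension, $\sqrt{\tau_0T}$ is the exact minimax value without constraints. In network resource allocation, the backlog bound of each node involves only that node's reporting delay.
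\end{abstract}

\section{Introduction}

\begin{table}[ht]
\centering
\caption{Guarantees for constant delays. Here $B=1+2P$ for path length $P$, $\Delta_{\mathbf g}$ and $\tilde\Delta_{\mathbf g}$ are the squared and linear constraint variations, and $E_T=\mathcal O(T)$ is a prediction error.}
\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Work & Delays & Regret & Violation of constraint $c$\\\hline\hline
\cite{Cao} & common $\tau$ & $\mathcal O(\sqrt{\tau T})$, static & $\mathcal O(\tau^{1/4}T^{3/4})$, signed\\\hline
\cite{Wang} & common $\tau$ & $\mathcal O(\sqrt{B\tau T}+\Delta_{\mathbf g})$ & $\mathcal O(\sqrt{T/B}+\tau+\tau\tilde\Delta_{\mathbf g})$, signed, Slater\\\hline
\cite{Abdullah} & common $\tau$ & $\mathcal O(\tau^{3/2}\sqrt{BE_T})$ & $\tilde{\mathcal O}(\tau^{3/2}\sqrt{BE_T}+\tau)$, hard\\\hline
DSC-OCO & $\tau_0,\dots,\tau_C$ & $\sqrt{B\tau_0T}+\epsilon$ & $\tilde{\mathcal O}(\min\{\sqrt{B\tau_cT},\,B\tau_c\sqrt n\})$, hard\\\hline
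\end{tabular}
\end{table}

In online convex optimization (OCO), a controller commits to a decision in each of $T$ slots before it learns the convex loss of that slot \cite{Zinkevich}. Many resource allocation problems also have time-varying constraints that are learned only after the decision \cite{NeelyYu,Chen}. The controller is then judged by its regret against a feasible benchmark and by its accumulated constraint violation.

Feedback in such systems often takes many slots to arrive. Cao, Zhang, and Poor \cite{Cao} bounded the static regret when all feedback is $\tau$ slots late. Wang, Liang, Dong, Boudreau, and Abou-zeid \cite{Wang} obtained dynamic regret bounds by regularizing each decision toward both $x_{t-1}$ and $x_{t-\tau}$. For losses and constraints with different delays, they suggested running their algorithm with the larger one.

Different delays are common, since costs and constraints are usually measured in different places. A power meter may report at once, while a remote queue reports over a congested link. Under the largest-delay rule, one slow queue degrades the guarantee for the cost and for every other queue. Is this degradation inherent?

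There is reason to expect that it is. Low regret requires quick reactions to fresh losses, and these reactions invalidate what is known about a slowly reported constraint. Standard bounds for delayed gradient methods reflect this: they multiply each gradient norm by the norms of the gradients still in flight \cite{Ryabchenko}. For undelayed losses and a constraint with delay $\tau$ and multiplier $\lambda$, such a bound is of order $\sqrt{(1+\lambda\tau+\lambda^2\tau)T}$. The middle term couples the two sources of feedback.

We show that the coupling can be removed. Our contributions are as follows.
\begin{itemize}
\item We design Delay-Separating Constrained OCO (DSC-OCO). Each source of feedback is served by learners that experience no delay, and prices that sum to zero make them agree on one decision. The constraints add only a prescribed $\epsilon$ to the regret bound of the loss learners (Theorem~\ref{thm:sep}).
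\item We attach to each source $c$ a number $\Gamma_c$ that involves no delays other than its own. Without knowing the delays, DSC-OCO attains regret $\tilde{\mathcal O}(\Gamma_0)$ and violation $\tilde{\mathcal O}(\Gamma_c)$ for all constraints at once (Theorem~\ref{thm:upper}). On the ball, no algorithm guarantees less than $\Gamma_c/5$ for any one of these objectives (Theorem~\ref{thm:lower}).
\item For constant delays we obtain the last row of Table~\ref{tab}. Under the feedback model of \cite{Wang}, we also get a variation-dependent violation bound, with no Slater condition and no variation term in the regret.
\item For network resource allocation, we bound each backlog in terms of that node's own delay. The regret bound also holds against benchmarks that are feasible only on average over frames.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:model} states the problem. Section~\ref{sec:alg} contains the algorithm, its analysis, and the lower bounds. Section~\ref{sec:net} treats network resource allocation, and Section~\ref{sec:con} concludes.

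\section{Related Work}\label{sec:rel}

For adversarial constraints without delay, Sinha and Vaze \cite{Sinha} obtained $\mathcal O(\sqrt T)$ static regret and $\mathcal O(\sqrt T\log T)$ hard violation. Their multiplier grows exponentially with the violation, and our weight doubling adapts this idea. Dynamic benchmarks were treated in \cite{Chen,Supantha}. Without losses, delays, or drift, the problem is closely related to low-regret cutting planes and online inverse optimization, where the optimal rate in dimension $n$ is $\Theta(\sqrt n)$ \cite{Sakaue,Gupta}.

For delays without constraints, interleaved learners go back to \cite{Weinberger}, and our pool rule is the reduction of \cite{Joulani}. Static and dynamic regret bounds in terms of the total delay appear in \cite{Quanrud} and \cite{Qiu}. Preemptive tracking of pending reports is used in \cite{Ryabchenko}. Delays that depend on the action are studied in \cite{Hoeven}, for a single objective. Our lower bound combines the grouping of rounds in \cite{Weinberger,Masoudian} with the epochs of \cite{Zhang}.

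The closest works are \cite{Cao}, \cite{Wang}, and the recent optimistic method of Abdullah et al.\ \cite{Abdullah}. All three use one delay for the losses and all constraints. The last two also cover unknown path lengths, with weaker bounds, which we do not. We know of no published result that separates the delays or that characterizes the achievable region for given delay sequences.

Several of our tools are borrowed. Coordination by prices is classical \cite{Kelly}. Averaging gradient steps taken from stale points appears in asynchronous optimization \cite{Mishchenko}. One of our constraint learners takes a Polyak-type step \cite{Polyak}. The other is a Gaussian version of the functional Steiner point of Sellke \cite{Sellke}, and its analysis uses a concentration argument in the style of \cite{Bubeck}. Our contribution is to combine such learners, each on its own feedback schedule, without passing the delay of one to another.

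\section{Constrained OCO with Heterogeneous Delays}\label{sec:model}

\subsection{Problem Formulation}

Let $T\ge2$ and $C\ge1$. In slot $t$ the controller chooses $x_t\in\X\subset\mathbb R^n$. It incurs the loss $f_t(x_t)$ and should satisfy $g_t^c(x_t)\le0$ for $c=1,\dots,C$. We call the losses \emph{stream} $0$ and constraint $c$ \emph{stream} $c$.

The \emph{report} of stream $c$ for slot $t$ contains the index $t$ and one subgradient $a_t^c$ at $x_t$. For $c\ge1$ it also contains the violation $v_t^c=[g_t^c(x_t)]^+$. It arrives at the end of slot $t+\tau_t^c-1$, where $\tau_t^c\ge1$ is an arbitrary integer. Reports may arrive out of order. Norms are Euclidean, and $\Pi$ is the projection onto $\X$.

\begin{assumption}\label{as:1}
$\X$ is compact and convex, has nonempty interior, contains the origin, and lies in the unit ball.
\end{assumption}

\begin{assumption}\label{as:2}
All $f_t$ and $g_t^c$ are convex and $1$-Lipschitz on $\mathbb R^n$. The subgradients of constraint $c$ lie in a known subspace $E_c$ of dimension $n_c\ge1$.
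\end{assumption}

The unit bounds are normalizations, since the domain and each stream can be rescaled. The choice $E_c=\mathbb R^n$ is always allowed.

\subsection{Performance Metrics}

The controller is given $T$ and a path-length budget $P\ge0$. Put $B=1+2P$. Let $\mathcal U$ be the set of sequences $u_1,\dots,u_T\in\X$ such that $\sum_{t<T}\|u_{t+1}-u_t\|\le P$ and $g_t^c(u_t)\le0$ for all $t$ and $c\ge1$.

\begin{assumption}\label{as:3}
$\mathcal U$ is nonempty.
\end{assumption}

It follows that $[g_t^c]^+\le2$ on $\X$. The regret and the hard constraint violation are
\[
\RE=\max_{u\in\mathcal U}\sum_{t=1}^T[f_t(x_t)-f_t(u_t)],\qquad \VO^c=\sum_{t=1}^Tv_t^c .
\]
For $P=0$, $\RE$ is the static regret. If $P$ bounds the path length of the per-slot optimizers, $\RE$ is the dynamic regret of \cite{Wang}. The hard violation dominates the signed violation $\sum_tg_t^c(x_t)$ used there.

We next measure the difficulty of one delay sequence. A set $S$ of slots is a \emph{bundle} of stream $c$ if $t+\tau_t^c>\max S$ for all $t\in S$. Thus all decisions in $S$ are made before any report of stream $c$ for $S$ arrives. Let $\sigma_c$ be the largest size of a bundle, so that $\sigma_c\le\max_t\tau_t^c$. Let $N_c(k)$ be the largest $N$ for which there are bundles $S_1,\dots,S_N$ of size $k$ with $\max S_i<\min S_{i+1}$. With the convention $n_0=\infty$, define
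\begin{equation}\label{eq:gamma}
\phi_c(N)=\min\bigl\{N,\sqrt{(1+P)N},(1+P)\sqrt{n_c}\bigr\},\qquad
\Gamma_c=\max_{k\ge1}\,k\,\phi_c(N_c(k)).
\end{equation}

For a constant delay $\tau_c\le T$, $N_c(k)$ equals $\lfloor T/k\rfloor$ if $k\le\tau_c$ and $0$ otherwise. Then $\Gamma_c$ is within a factor $2$ of
\[
\min\bigl\{T,\sqrt{(1+P)\tau_cT},(1+P)\tau_c\sqrt{n_c}\bigr\}.
\]
In general, the delays in a bundle of size $k$ sum to at least $k^2/2$, so $\Gamma_c\le\sqrt{2(1+P)\sum_t\tau_t^c}$.

\section{Delay-Separating Constrained Online Convex Optimization (DSC-OCO)}\label{sec:alg}

We first describe the algorithm, then prove the upper and lower bounds, and finally discuss special cases. Fix $\epsilon\in(0,1]$ and set
\[
L=\lceil\log_2T\rceil,\quad \gamma=\sqrt{2\ln T},\quad w_0=\frac{\epsilon}{16CT},\quad
\Lambda=\log_2\frac{320CT^2}{\epsilon},\quad \rho=7(1+\gamma)(6+\gamma)\Lambda .
\]

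\subsection{DSC-OCO Algorithm}

\subsubsection{Seats}
Each stream has its own \emph{seats}. A seat takes a slot at the start of that slot, and it takes no other slot until it is released. It is released either with the report for that slot or empty-handed. Each stream uses one of two rules.

\emph{Pool rule.} Slot $t$ is taken by one free seat, and a new seat is opened if none is free. The seat is released with the report when it arrives. The slots held at any time form a bundle, so at most $\sigma_c$ seats are opened.

\emph{Layered rule.} Layer $\ell\in\{0,\dots,L\}$ has $2^\ell$ seats, and slot $t$ is taken by one seat in every layer. If a layer is full, it first \emph{evicts} its oldest slot, releasing that seat empty-handed. An arriving report is handed to the seat in the lowest layer that still holds its slot. The other seats holding that slot are released empty-handed.

Layer $L$ never evicts, so under both rules each report is handed to exactly one seat. In the updates below, $a$ and $v$ are the contents of the report, and $a=0$, $v=0$ for an empty-handed release.

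\subsubsection{Offers and prices}
A loss seat houses one learner, and a constraint seat houses two. A learner is \emph{active} in slot $t$ if its seat takes that slot. Each active learner $j$ posts an \emph{offer}. This is a concave function $\Phi_j:\mathbb R^n\to\mathbb R$ for which $\Phi_j(p)-\min_{y\in\X}\ip py$ is bounded. The controller chooses the decision $x_t$ and prices $p_{j,t}$ such that
\begin{equation}\label{eq:clear}
\sum_{j\text{ active}}p_{j,t}=0,\qquad x_t\in\partial\Phi_j(p_{j,t})\quad\text{for every active }j,
\end{equation}
where $\partial$ denotes the set of supergradients. Lemma~\ref{lm:clear} shows that this is possible. A learner stores $x_t$ and its price, and it updates when its seat is released.

\subsubsection{Loss learners}
A \emph{proximal learner} has a mass $m\ge0$ and a center $z\in\X$, initially $z=0$. It offers
\[
\Phi(p)=\min_{y\in\X}\Bigl\{\frac m2\|y-z\|^2+\ip py\Bigr\}.
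\]
On release from slot $t$, it chooses a point $z^+\in\X$ and a new mass $m'\ge m$. Its new center is $(m/m')z^+$, or $0$ if $m'=0$.

A loss learner is a proximal learner with $z^+=\Pi(x_t-a/m)$, or $z^+=x_t$ if $m=0$. Unless stated otherwise, it uses the \emph{adaptive mass}: after it has been handed $k$ reports, $m=0$ if $k<B$, and $m=\sqrt{k/B}$ otherwise.

\subsubsection{Constraint learners}
Each seat of constraint $c$ houses weighted versions of two base learners. Each base learner has a budget $K$ and a gain function $\chi$.

The \emph{Polyak learner} is the proximal learner with constant mass $2$ and $z^+=\Pi(x_t-va)$. It has $K=B$ and $\chi(v)=v^2$.

The \emph{Steiner learner} keeps a continuous function $W$ on $\X$, initially zero. Let $\xi$ be a standard Gaussian vector in $E_c$, and let $\kappa=\sqrt{n_c}+\gamma$. The learner offers
\[
\Phi(p)=\E\min_{y\in\X}\{W(y)+\ip{p+\xi}{y}\}.
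\]
On release from slot $t$, in which its price was $p$, it sets $h(y)=[v+\ip a{y-x_t}]^+$ if $v>0$, and $h=0$ otherwise. It then replaces $W$ by
\begin{equation}\label{eq:W}
W^+(y)=\min_{y'\in\X}\{W(y')+\ip p{y'-x_t}+h(y')+\kappa\|y-y'\|\}.
\end{equation}
It has $K=\sqrt{n_c}+\kappa P+5$ and $\chi(v)=v/(1+\gamma)$.

\subsubsection{Virtual queues}
The weighted version of a base learner keeps a weight $w$ and a virtual queue $Q$, initially $w=w_0$ and $Q=0$. With $\theta=w/K$, it posts the offer $p\mapsto\theta\Phi(p/\theta)$ and passes the price $p/\theta$ to the base learner. Hence $x_t$ is a supergradient of the base offer at the base price. On each release, it updates the base learner and adds $\chi(v)$ to $Q$. If now $Q\ge3K$, it doubles $w$, sets $Q=0$, and restarts the base learner.

Without the Steiner learners, all offers are proximal, and a weighted Polyak learner has mass $2w/B$. Then \eqref{eq:clear} has the closed-form solution
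\begin{equation}\label{eq:closed}
x_t=\frac{\sum_jm_jz_j}{\sum_jm_j},\qquad p_{j,t}=m_j(z_j-x_t).
\end{equation}
For constant delays under the pool rule, the center contributed by stream $c$ is a projected step from $x_{t-\tau_c}$, apart from restarts and rescaling. This extends the double regularization of \cite{Wang} to one anchor per stream.

\subsection{Regret and Constraint Violation Bounds}

For the analysis, we deliver all outstanding reports after slot $T$, which changes no decision. All upper bounds hold pathwise, so the functions and delays may be chosen adaptively.

\begin{lemma}\label{lm:clear}
For any finite nonempty family of offers, \eqref{eq:clear} has a solution, and every solution has $x_t\in\X$.
\end{lemma}

\begin{proof}
Let $\X$ contain the ball of radius $r>0$ around $x^\circ$. On the subspace $\mathcal H=\{(p_j):\sum_jp_j=0\}$,
\[
\sum_j\Phi_j(p_j)\le\text{const}+\sum_j\min_{y\in\X}\ip{p_j}{y-x^\circ}\le\text{const}-r\sum_j\|p_j\|.
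\]
This finite concave function therefore attains its maximum over $\mathcal H$. At a maximizer it has a supergradient orthogonal to $\mathcal H$. Such a vector has the form $(x,\dots,x)$, which gives \eqref{eq:clear}.

Now let $x\in\partial\Phi_j(p)$. For every $q$ and $\lambda>0$, we have $\Phi_j(p+\lambda q)\le\Phi_j(p)+\lambda\ip qx$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\min_{y\in\X}\ip qy\le\ip qx$. Hence no hyperplane strictly separates $x$ from $\X$, and $x\in\X$.
\end{proof}

Fix a sequence $u$ in $\X$ with path length at most $P$. Its subsequences also have path length at most $P$. Define the \emph{bill} of learner $j$ by
\[
\beta_j=\sum_{t:\,j\text{ active}}\ip{p_{j,t}}{x_t-u_t}.
\]
By \eqref{eq:clear}, the bills of all learners sum to zero. The next four lemmas bound the bill of a single learner, whatever its prices are. We drop the index $j$ in them.

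\begin{lemma}\label{lm:prox}
Suppose a proximal learner has mass $m_t\le\bar m$ in each active slot $t$ and chooses $z_t^+$ on release from it. Then
\[
\beta+\sum_{t\text{ active}}\frac{m_t}2\bigl(\|x_t-u_t\|^2-\|z_t^+-u_t\|^2\bigr)\le\frac{\bar mB}2 .
\]
\end{lemma}

\begin{proof}
By conjugate duality, the supergradients of a proximal offer are the minimizers in its definition. With $z_t$ the center in slot $t$, the optimality condition for $x_t$ gives
\begin{equation}\label{eq:price}
\ip{p_t}{x_t-u_t}\le m_t\ip{x_t-z_t}{u_t-x_t}\le\frac{m_t}2\bigl(\|z_t-u_t\|^2-\|x_t-u_t\|^2\bigr).
\end{equation}
Let $V(m,z,u)=\frac m2\|z\|^2-m\ip zu$. By \eqref{eq:price}, slot $t$ contributes at most $V(m_t,z_t,u_t)-V(m_t,z_t^+,u_t)$ to the left side of the claim. Let $t'$ be the next active slot. Since $m_{t'}z_{t'}=m_tz_t^+$, $m_{t'}\ge m_t$, and $\|z_t^+\|\le1$,
\[
V(m_{t'},z_{t'},u_{t'})\le V(m_t,z_t^+,u_{t'})\le V(m_t,z_t^+,u_t)+\bar m\|u_{t'}-u_t\|.
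\]
The first value of $V$ is $0$, and the last is at least $-\bar m/2$. Telescoping gives the bound $\bar m(P+1/2)$.
\end{proof}

\begin{lemma}\label{lm:loss}
Suppose a loss learner is handed the reports of a set $\mathcal T$ of $N$ slots. Then $\beta+\sum_{t\in\mathcal T}[f_t(x_t)-f_t(u_t)]$ is at most $7\phi_0(N)$ with the adaptive mass. With a constant mass $m>0$, it is at most $mB/2+N/(2m)$.
\end{lemma}

\begin{proof}
An empty-handed release has $z_t^+=x_t$ and adds nothing to the sum in Lemma~\ref{lm:prox}. If $t\in\mathcal T$ and $m_t>0$, nonexpansiveness of $\Pi$ and convexity give
\[
\frac{m_t}2\bigl(\|x_t-u_t\|^2-\|z_t^+-u_t\|^2\bigr)\ge\ip{a_t^0}{x_t-u_t}-\frac1{2m_t}\ge f_t(x_t)-f_t(u_t)-\frac1{2m_t}.
\]
The claim for a constant mass follows from Lemma~\ref{lm:prox}.

For the adaptive mass, we use $f_t(x_t)-f_t(u_t)\le2$ when $m_t=0$. Note that $1+P\le B\le2(1+P)$. If $N<B$, all masses vanish, and the total is at most $2N\le2\sqrt2\,\phi_0(N)$. If $N\ge B$, the number of reports processed with zero mass is $\lceil B\rceil\le\min\{2B,N\}\le\sqrt{2BN}$. The total is then at most
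\[
\frac12\sqrt{BN}+2\sqrt{2BN}+\sum_{k=1}^N\frac12\sqrt{\frac Bk}\le\Bigl(\frac32+2\sqrt2\Bigr)\sqrt{BN}\le7\phi_0(N).\qedhere
\]
\end{proof}

We turn to the constraint learners. The next lemma says that observed violation lowers their bills.

\begin{lemma}\label{lm:base}
Let $u\in\mathcal U$. Over any run of either base learner from its initial state, with the bill computed from the base prices,
\begin{equation}\label{eq:base}
\beta+\sum\chi(v)\le K,
\end{equation}
where the sum is over the releases in the run.
\end{lemma}

\begin{proof}
If a release from slot $t$ has $v>0$, convexity and feasibility of $u_t$ give
\begin{equation}\label{eq:cut}
\ip a{x_t-u_t}\ge v .
\end{equation}
For the Polyak learner, every release therefore satisfies
\[
\|x_t-u_t\|^2-\|z^+-u_t\|^2\ge2v\ip a{x_t-u_t}-v^2\ge v^2 .
\]
Lemma~\ref{lm:prox} with mass $2$ gives \eqref{eq:base}.

For the Steiner learner, write $\omega_U(\xi)=\min_{y\in\X}\{U(y)+\ip\xi y\}$ and $\Omega(U)=\E\,\omega_U(\xi)$. The function $\omega_U$ is concave and $1$-Lipschitz, and every minimizer in its definition is a supergradient. Consider one active slot $t$, and put $W_1=W+\ip p{\cdot-x_t}$ and $W_2=W_1+h$. We follow $\Omega$ from $W$ to $W^+$ in three steps.

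\emph{Price step.} Since $x_t\in\partial\Phi(p)$,
\[
\Omega(W_1)=\Phi(p)-\ip p{x_t}\ge\Phi(0)=\Omega(W).
\]

\emph{Report step.} Let $\delta=\omega_{W_2}-\omega_{W_1}$. As $0\le h\le4$ on $\X$, we have $0\le\delta\le4$. We claim that
\begin{equation}\label{eq:gain}
\Omega(W_2)-\Omega(W_1)=\E\,\delta(\xi)\ge\frac v{1+\gamma}-\frac2T .
\end{equation}
This is clear if $v=0$, so let $v>0$. Because $a\in E_c$, the derivatives $\partial_a\omega_{W_1}(\xi)$ and $\partial_a\omega_{W_2}(\xi)$ along $a$ exist almost surely. By dominated convergence, $\Phi$ is differentiable along $a$ at $p$. Since $x_t$ is a supergradient there,
\[
\ip a{x_t}=\E\,\partial_a\omega_{W_1}(\xi).
\]
If $y$ attains the minimum in $\omega_{W_2}(\xi)$, then almost surely
\[
\delta(\xi)\ge h(y)\ge v+\ip a{y-x_t}=v+\partial_a\omega_{W_2}(\xi)-\ip a{x_t}.
\]
Take expectations and apply Gaussian integration by parts to the Lipschitz function $\delta$. This gives
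\[
\E\,\delta\ge v+\E\,\partial_a\delta=v+\E[\ip a\xi\,\delta]\ge v-\gamma\,\E\,\delta-4\,\E[-\ip a\xi-\gamma]^+ .
\]
The variable $\ip a\xi$ is a centered Gaussian with variance at most $1$. Hence the last expectation is at most $e^{-\gamma^2/2}/\sqrt{2\pi}\le1/(2T)$, and \eqref{eq:gain} follows.

\emph{Drift step.} For $y,y'\in\X$, we have $\kappa\|y-y'\|+\ip\xi{y-y'}\ge-2[\|\xi\|-\kappa]^+$. Gaussian concentration gives $\Pr(\|\xi\|>\sqrt{n_c}+r)\le e^{-r^2/2}$ for $r\ge0$. Thus, by \eqref{eq:W},
\[
\Omega(W^+)-\Omega(W_2)\ge-2\int_\gamma^\infty e^{-r^2/2}\,dr\ge-\sqrt{2\pi}\,e^{-\gamma^2/2}\ge-\frac3T .
\]

A run has at most $T$ active slots, and it starts from $\Omega(0)\ge-\E\|\xi\|\ge-\sqrt{n_c}$. Adding the three steps over the run gives
\[
\Omega(W_{\rm end})\ge-\sqrt{n_c}+\sum\chi(v)-5 .
\]
On the other hand, \eqref{eq:cut} implies $h(u_t)=0$. So \eqref{eq:W} gives $W^+(y)\le W(u_t)-\ip p{x_t-u_t}+\kappa\|y-u_t\|$ for every $y\in\X$. Chaining this along the benchmark yields $W_{\rm end}(u_{\rm last})\le-\beta+\kappa P$, where $u_{\rm last}$ is the benchmark in the last active slot. Finally, $\Omega(W_{\rm end})\le W_{\rm end}(u_{\rm last})$ because $\E\xi=0$. These bounds together give \eqref{eq:base}.
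\end{proof}

\begin{lemma}\label{lm:queue}
Let $u\in\mathcal U$. A weighted constraint learner with final weight $w$ satisfies
\[
\beta\le2w_0-w,\qquad \sum\chi(v)\le7K\log_2(2w/w_0).
\]
\end{lemma}

\begin{proof}
Divide the learner's activity into runs between restarts. By Lemma~\ref{lm:base}, a run with weight $w'$ and final queue $Q$ contributes at most $w'(1-Q/K)$ to the bill. This is at most $-2w'$ for a completed run and at most $w$ for the last run. The weights of the completed runs sum to $w-w_0$, which proves the first bound. There are $\log_2(2w/w_0)$ runs. Since $\chi(v)\le4\le4K$, each has total gain at most $7K$.
\end{proof}

Adding the bills now separates the streams.

\begin{theorem}\label{thm:sep}
Suppose that, for some $\mathcal B\le7T$ and every $u\in\mathcal U$, the loss learners satisfy
\begin{equation}\label{eq:cert}
\sum_{t=1}^T[f_t(x_t)-f_t(u_t)]+\sum_{j\text{ loss learner}}\beta_j\le\mathcal B .
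\end{equation}
Then, whatever the constraint delays are, $\RE\le\mathcal B+\epsilon$. Moreover, if a seat of constraint $c$ is handed $N$ reports, their violations satisfy
\[
\sum v^2\le7B\Lambda,\qquad\sum v\le\rho\,\phi_c(N).
\]
\end{theorem}

\begin{proof}
Each constraint has at most $4T$ seats, so there are at most $8CT$ constraint learners. Add the first bound of Lemma~\ref{lm:queue} for all of them to \eqref{eq:cert}. The bills cancel, and $8CT\cdot2w_0=\epsilon$. With $w_j$ the final weights, we obtain
\begin{equation}\label{eq:master}
\sum_{t=1}^T[f_t(x_t)-f_t(u_t)]+\sum_{j\text{ constraint learner}}w_j\le\mathcal B+\epsilon\qquad\text{for all }u\in\mathcal U.
\end{equation}
The weights are positive, so the regret bound follows.

The first sum in \eqref{eq:master} is at least $-2T$, and $\mathcal U$ is nonempty. Hence $w_j\le10T$, and so $\log_2(2w_j/w_0)\le\Lambda$. By Lemma~\ref{lm:queue}, the Polyak learner of the seat gives $\sum v^2\le7B\Lambda$. The Steiner learner gives
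\[
\sum v\le7(1+\gamma)(\sqrt{n_c}+\kappa P+5)\Lambda\le\rho(1+P)\sqrt{n_c}.
\]
By the Cauchy--Schwarz inequality, $\sum v\le\sqrt{7B\Lambda N}\le\rho\sqrt{(1+P)N}$. Finally, $\sum v\le2N\le\rho N$.
\end{proof}

It remains to sum over seats. The layered rule sends many reports to a high layer only if the delay sequence has many large bundles.

\begin{lemma}\label{lm:layer}
Suppose stream $c$ uses the layered rule and hands $N_s$ reports to seat $s$. Then $\sum_s\phi_c(N_s)\le(2L+1)\Gamma_c$.
\end{lemma}

\begin{proof}
Fix $\ell\ge1$ and let $k=2^{\ell-1}$. Let $\mathcal M$ be the set of slots whose reports go to layer $\ell$. Each $i\in\mathcal M$ was evicted from layer $\ell-1$ at the start of some slot $e_i>i$, so $i+\tau_i^c>e_i$. At that moment the layer held $k$ unreported slots, of which $i$ was the oldest. Thus the window $[i,e_i]$ contains a bundle of size $k$.

Choose $i_1\in\mathcal M$ with the smallest eviction time, and call that time $t_1$. Remove the group $G_1=\{i\in\mathcal M:i\le t_1\}$, and repeat on the remaining slots. This partitions $\mathcal M$ into groups $G_r\subseteq(t_{r-1},t_r]$ for $r=1,\dots,R$, where $t_0=0$.

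The window of $i_r$ lies in $(t_{r-1},t_r]$. These windows contain $R$ successive bundles of size $k$, so $R\le N_c(k)$. Also, each $i\in G_r$ has $i+\tau_i^c>e_i\ge t_r$, so every nonempty subset of $G_r$ is a bundle. Cutting each group into consecutive sets of size $k$ shows that $\sum_r\lfloor|G_r|/k\rfloor\le N_c(k)$. Therefore
\[
|\mathcal M|\le k\sum_{r=1}^R\bigl(\lfloor|G_r|/k\rfloor+1\bigr)\le2kN_c(k).
\]
Layer $\ell$ has $2k$ seats, and $\phi_c$ is concave and nondecreasing. Its contribution is thus at most $2k\,\phi_c(N_c(k))\le2\Gamma_c$. Layer $0$ contributes at most $\phi_c(T)=\phi_c(N_c(1))\le\Gamma_c$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let every stream use the layered rule. Under Assumptions~\ref{as:1}--\ref{as:3}, for all delay sequences, DSC-OCO satisfies
\[
\RE\le7(2L+1)\Gamma_0+\epsilon,\qquad\VO^c\le\rho(2L+1)\Gamma_c\quad(c=1,\dots,C).
\]
For $\epsilon=1$, these bounds are $\mathcal O(\Gamma_0\log T)$ and $\mathcal O(\Gamma_c\log^2T\log(CT))$, with absolute constants.
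\end{theorem}

\begin{proof}
Each report is handed to exactly one seat. By Lemma~\ref{lm:loss}, \eqref{eq:cert} holds with $\mathcal B=7\sum_s\phi_0(N_s)\le7T$. Apply Theorem~\ref{thm:sep}, and then apply Lemma~\ref{lm:layer} to each stream.
\end{proof}

Each $\Gamma_c$ is necessary even when stream $c$ is the only one present.

\begin{theorem}\label{thm:lower}
Let $\X$ be the unit ball. Fix $T$, $P$, the subspaces $E_c$, and the delay sequences. Consider any randomized algorithm, which may know the delays and may receive entire functions as reports.
\begin{enumerate}
\item There is an instance with all constraints zero on which $\E\,\RE\ge\Gamma_0/5$.
\item For each $c\ge1$, there is an instance with all other streams zero on which $\E\,\VO^c\ge\E\sum_tg_t^c(x_t)\ge\Gamma_c/3$.
\end{enumerate}
These instances satisfy Assumptions~\ref{as:1}--\ref{as:3}.
\end{theorem}

\begin{proof}
Fix $c\ge0$. Let $k$ attain the maximum in \eqref{eq:gamma}, and let $N=N_c(k)\ge1$. Put
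\[
M=\min\{N,1+\lfloor P/2\rfloor\},\qquad r=\min\{n_c,\lfloor N/M\rfloor\}.
\]
If $M=N$, then $M\sqrt r=N\ge\phi_c(N)$. Otherwise $M\ge(1+P)/3$ and $\lfloor N/M\rfloor\ge N/(2M)$, so
\[
M\sqrt r\ge\min\bigl\{(1+P)\sqrt{n_c}/3,\ \sqrt{(1+P)N/6}\bigr\}.
\]
In both cases $kM\sqrt r\ge\Gamma_c/3$. For $c=0$ we have the stronger bound $kM\sqrt r\ge\Gamma_0/\sqrt6$.

Take $Mr$ successive bundles of size $k$, and group them in order into $M$ epochs of $r$ bundles. Let $S_{ij}$ be bundle $j$ of epoch $i$, and give it an independent uniform sign $\zeta_{ij}$. Only the functions of stream $c$ in $S_{ij}$ will involve $\zeta_{ij}$, and all unspecified functions are zero. None of these functions is reported before the decision in slot $\max S_{ij}$. Hence $\E[\zeta_{ij}x_t]=0$ for $t\in S_{ij}$. A benchmark that changes only between epochs has path length at most $2(M-1)\le P$.

For $c=0$, fix a unit vector $b$, and set $f_t(x)=\zeta_{ij}\ip bx$ on $S_{ij}$. The algorithm has zero expected loss. Let $Z_i=\sum_j\zeta_{ij}$. The benchmark that equals $-\operatorname{sign}(Z_i)b$ in epoch $i$ has loss $-k\sum_i|Z_i|$. By H\"older's inequality, $\E|Z_i|\ge(\E Z_i^2)^{3/2}/(\E Z_i^4)^{1/2}\ge\sqrt{r/3}$. The expected regret is therefore at least $\Gamma_0/\sqrt{18}\ge\Gamma_0/5$.

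For $c\ge1$, take orthonormal $b_1,\dots,b_r\in E_c$, and set $g_t^c(x)=r^{-1/2}-\zeta_{ij}\ip{b_j}x$ on $S_{ij}$. The unit vector $r^{-1/2}\sum_j\zeta_{ij}b_j$ is feasible throughout epoch $i$, so $\mathcal U$ is nonempty. The expected signed violation is $kM\sqrt r\ge\Gamma_c/3$.

In each case, some fixed choice of signs attains at least the average.
\end{proof}

\subsection{Discussion on the Regret and Constraint Violation Bounds}

\subsubsection{The Achievable Region}
Fix the delays, and let $\X$ be the unit ball. Call $(r_0,\dots,r_C)$ \emph{achievable} if one algorithm guarantees $\E\,\RE\le r_0$ and $\E\,\VO^c\le r_c$ on every instance. By Theorem~\ref{thm:lower}, this requires $r_c\ge\Gamma_c/5$ for every $c$. By Theorem~\ref{thm:upper}, it suffices that each $r_c$ exceed $\Gamma_c$ by a factor $\mathcal O(\log^3(CT))$. So giving up all other objectives improves the guarantee for the remaining one by at most a polylogarithmic factor.

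\subsubsection{Special Case of Bounded Delays}

\begin{corollary}\label{cor:pool}
Suppose the loss delays are at most a known $\tau_0\le T/B$. Use the pool rule for all streams, and give the loss learners the constant mass $m=\sqrt{T/(B\tau_0)}$. Then, for arbitrary unknown constraint delays,
\[
\RE\le\sqrt{B\tau_0T}+\epsilon,\qquad
\VO^c\le\min\bigl\{\sqrt{7B\Lambda\sigma_cT},\ \rho(1+P)\sigma_c\sqrt{n_c}\bigr\}.
\]
The regret bound and the first violation bound also hold for the closed-form algorithm \eqref{eq:closed}.
\end{corollary}

\begin{proof}
There are at most $\tau_0$ loss learners. By Lemma~\ref{lm:loss}, \eqref{eq:cert} holds with $\mathcal B=\tau_0mB/2+T/(2m)=\sqrt{B\tau_0T}\le T$. Sum the bounds of Theorem~\ref{thm:sep} over at most $\sigma_c$ seats. This gives the second violation bound, and also $\sum_t(v_t^c)^2\le7B\Lambda\sigma_c$. The first violation bound follows by the Cauchy--Schwarz inequality. Only the second uses the Steiner learners.
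\end{proof}

\begin{remark}
The leading constant in the regret is exact for $P=0$. Let the loss delay be a constant $\tau_0$ that divides $T$, and let $\X$ be the unit ball with $n\ge T/\tau_0$. In the $j$th block of $\tau_0$ slots, use the loss $\zeta_j\ip{b_j}x$, with orthonormal $b_j$ and independent random signs. Every algorithm then has expected regret $\sqrt{\tau_0T}$, even without constraints.
\end{remark}

\begin{remark}
Faster regret rates are also preserved. Let $P=0$, let the losses be $\alpha$-strongly convex on $\X$, and use the pool rule. Start each loss learner at mass $0$. On a report, let it take the new center $z^+=\Pi(x_t-a/(m+\alpha))$ and the new mass $m+\alpha$, without rescaling. Strong convexity and \eqref{eq:price} give
\[
f_t(x_t)-f_t(u)+\ip p{x_t-u}\le\frac m2\|z-u\|^2-\frac{m+\alpha}2\|z^+-u\|^2+\frac1{2(m+\alpha)}.
\]
Telescoping gives \eqref{eq:cert} with $\mathcal B=\sigma_0(1+\ln T)/(2\alpha)$. Whenever this is at most $7T$, we get $\RE\le\mathcal B+\epsilon$ with the violation bounds of Corollary~\ref{cor:pool}.
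\end{remark}

\subsubsection{Special Case of Slowly Varying Constraints}
In \cite{Wang}, a report reveals the entire constraint function. A third learner can use this information.

\begin{corollary}\label{cor:var}
In Corollary~\ref{cor:pool}, suppose constraint $c$ has constant delay $\tau_c$ and its reports reveal $g_t^c$. Let $\tilde\Delta_c=\sum_{t\ge2}\max_{\X}|g_t^c-g_{t-1}^c|$. With one more learner in each seat of this constraint, all bounds of Corollary~\ref{cor:pool} remain valid, and
\[
\VO^c\le4\tau_c(\tilde\Delta_c+2\Lambda+2).
\]
\end{corollary}

\begin{proof}
Let $\hat g_t=[g_{t-\tau_c}^c]^+$, with $\hat g_t=0$ for $t\le\tau_c$. Let $\delta_t=\max_{\X}|[g_t^c]^+-\hat g_t|\le2$. The new learner starts with weight $w=w_0$ and offers $\min_{y\in\X}\{\frac w8\hat g_t(y)+\ip py\}$ in slot $t$. On release, it multiplies $w$ by $1+\eta_t$, where $\eta_t=(v_t^c-2\delta_t)/8\ge-1/2$.

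Since $x_t$ attains the minimum in the offer,
\[
\ip p{x_t-u_t}\le\frac w8[\hat g_t(u_t)-\hat g_t(x_t)]\le-w\eta_t .
\]
The bill is therefore at most $w_0-w_{\rm end}$, where $w_{\rm end}>0$ is the final weight. Under the pool rule there are now at most $3CT$ constraint learners. So \eqref{eq:master} and its consequences still hold, and $\ln(w_{\rm end}/w_0)\le\Lambda\ln2$.

Using $0\le v_t^c,\delta_t\le2$, we have $\ln(1+\eta_t)\ge\eta_t-\eta_t^2\ge\frac3{32}(v_t^c-4\delta_t)$. Thus $\sum(v_t^c-4\delta_t)\le8\Lambda$ for each seat. There are at most $\tau_c$ seats, and $\sum_t\delta_t\le2\tau_c+\tau_c\tilde\Delta_c$. The bound follows.
\end{proof}

\begin{remark}
Compared with the bounds of \cite{Wang} in Table~\ref{tab}, Corollary~\ref{cor:var} removes $\Delta_{\mathbf g}$ from the regret, controls the hard violation, and needs no Slater point. It does so even when all delays are equal. For time-invariant constraints with a Slater point, the $\mathcal O(\tau)$ signed violation bound of \cite{Wang} is smaller by a logarithmic factor.
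\end{remark}

\section{Application to Network Resource Allocation}\label{sec:net}

\subsection{Backlogs under Node-Dependent Delays}

In the network model of \cite{Chen,Wang}, the decision $x$ lists transmission and processing rates, and $\X$ is a box with a corner at the origin. Node $c$ has net inflow $g_t^c(x)=\ip{A_c}x+d_t^c$. Here $A_c$ is a known row of the topology matrix, and $d_t^c$ is the external arrival. The backlog follows $q_{t+1}^c=[q_t^c+g_t^c(x_t)]^+$, with $q_1^c=0$. We use the normalized units of Section~\ref{sec:model}.

\begin{corollary}
Under the conditions of Corollary~\ref{cor:pool}, the network cost has regret at most $\sqrt{B\tau_0T}+\epsilon$. Every node satisfies $q_t^c\le\rho(1+P)\sigma_c$ for all $t\le T+1$.
\end{corollary}

\begin{proof}
The gradients of constraint $c$ lie on the line spanned by $A_c$, so we may take $n_c=1$. Also, $q_{t+1}^c\le q_t^c+v_t^c$, so $q_t^c\le\VO^c$.
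\end{proof}

A node that reports slowly thus weakens only its own backlog bound.

\subsection{Bursty Arrivals}

With bursty arrivals, a benchmark that is feasible in every slot must either provision for the peaks or follow them. A stronger benchmark meets the constraints only on average. Averaging over the entire horizon rules out sublinear guarantees in general \cite{Mannor}. For static benchmarks that are feasible over windows of length $H$, Liakopoulos et al.\ \cite{Liakopoulos} obtained regret $\mathcal O(HT/V+\sqrt T)$ and signed violation $\mathcal O(\sqrt{VT})$, where $V$ is a tuning parameter. Regret $\mathcal O(\sqrt T)$ then comes with violation $\mathcal O(H^{1/2}T^{3/4})$.

Waiting for the end of a frame is a constraint delay, so our method removes $H$ from the regret. The following result holds for general convex constraints.

\begin{corollary}
Let the delays be known constants with $\tau_0\le T/B$. Divide the horizon into frames of length $H$, where $H$ divides $T$. Redefine $\mathcal U$ by requiring only $\sum_{t\in F}g_t^c(u_t)\le0$ for each frame $F$ and each $c\ge1$, together with the path-length bound. If this set is nonempty, a variant of \eqref{eq:closed} achieves
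\[
\RE\le\sqrt{B\tau_0T}+\epsilon,\qquad
\sum_F\Bigl[\sum_{t\in F}g_t^c(x_t)\Bigr]^+\le\sqrt{7B\Lambda(2H+\tau_c)T}.
\]
Here a constraint report contains the value $g_t^c(x_t)$ and a subgradient.
\end{corollary}

\begin{proof}
Keep the loss learners of Corollary~\ref{cor:pool}. Serve the frames of constraint $c$ cyclically by $M=1+\lceil(\tau_c-1)/H\rceil$ teams. Each team then receives all reports of its frame before its next frame starts.

A team consists of $H$ proximal learners of mass $2$, one for each position in the frame. Let $\bar v_F=[\frac1H\sum_{t\in F}g_t^c(x_t)]^+$, which is at most $2$. Once frame $F$ is reported, the member that served slot $t$ sets $z_t^+=\Pi(x_t-\bar v_Fa_t^c)$. If $\bar v_F>0$, convexity gives $\sum_{t\in F}\ip{a_t^c}{x_t-u_t}\ge H\bar v_F$. In all cases, therefore,
\[
\sum_{t\in F}\bigl(\|x_t-u_t\|^2-\|z_t^+-u_t\|^2\bigr)\ge H\bar v_F^2 .
\]
Summing Lemma~\ref{lm:prox} over the members shows that the team satisfies \eqref{eq:base} with $K=HB$ and gain $H\bar v_F^2\le4K$ per frame.

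Give each team one weight and one virtual queue, updated once per frame. At most $CT$ teams are ever active, so the proofs of Lemma~\ref{lm:queue} and \eqref{eq:master} apply with teams in place of learners. They give the regret bound and $\sum_F\bar v_F^2\le7B\Lambda M$. By the Cauchy--Schwarz inequality, $H\sum_F\bar v_F\le\sqrt{7B\Lambda MHT}$. Finally, $MH\le2H+\tau_c$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that the loss and the constraints in OCO need not pay for one another's feedback delays. On the Euclidean ball, this determines the minimax regret--violation region up to polylogarithmic factors, for every dimension, path-length budget, and collection of delay sequences. Three questions remain open here. We have not determined which logarithmic factors are necessary. The algorithm is given the budget $P$, and we do not know how much separation survives without it. Finally, the dimension-dependent bounds use exact Gaussian integrals and an exact solution of \eqref{eq:clear}, for which we claim no running-time bound. The dimension-free bounds need only the weighted average \eqref{eq:closed} and projections onto $\X$.

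\end{document}
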